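# The Halfspace Geometry of Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge$_p$ machine of Eftekhari and Mohajerin Esfahani recovers a sparse model from random linear observations. Their guarantee asks only that the operator be nearly isometric, with high probability, on each fixed low-dimensional subspace. In return, it involves a critical angle and a metric entropy whose resolution depends on the operator norm.

We determine, up to constant factors, how many observations this hypothesis requires, for every alphabet, every $p$ and every model. The answer is the logarithm of a fractional hitting number for halfspaces, which we call the depth entropy. Above it, every admissible operator gives exact and stable recovery with high probability. Below it, some admissible operator fails with probability one. The same characterization holds along a scale of stronger tail assumptions. At the subgaussian end of the scale, the depth entropy becomes the squared Gaussian width.

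As applications, we show that Gordon's width bound fails under every weaker assumption on this scale, and that manifold models can require a logarithm of the ambient dimension.

## 1. Introduction

A random operator is usually easy to analyze on one vector at a time, whereas learning requires control of infinitely many vectors at once. This work determines the cost of passing from the first kind of statement to the second.

Consider a bounded alphabet $\mathcal A\subset\mathbb R^d$ and a model $x^\sharp\neq0$ that is a conic combination of at most $p$ atoms. Given $y=Lx^\sharp+\zeta\in\mathbb R^m$, Eftekhari and Mohajerin Esfahani [1] estimate $x^\sharp$ with the machine

$$\min_x\ \|Lx-y\|^2\quad\text{subject to}\quad \mathcal G_p(x)\le\gamma:=\mathcal G_p(x^\sharp),\tag{1.1}$$

where

$$\mathcal G_p(x):=\inf\Big\{\sum_{i=1}^pc_i:\ x=\sum_{i=1}^pc_iA_i,\ c_i\ge0,\ A_i\in\mathcal A\Big\}.$$

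Their main theorem [1, Section 3.4] assumes that $L$ has a probabilistic restricted isometry property (RIP), that $\zeta=0$, and that a critical angle $\theta$ is below $\pi/2$. It gives exact recovery with high probability when

$$m\gtrsim\frac1{\cos^2\theta}\left(p+\operatorname{ent}\Big(\frac{\cos\theta}{2\max(\|L\|_{\rm op}^2,1)}\Big)\right),\tag{1.2}$$

where $\operatorname{ent}$ is a metric entropy recalled in Section 2.

**Contributions.** We replace (1.2) by a condition that is optimal for each individual problem.

1. We introduce the depth entropy and relate it to enclosing polytopes, nets and Gaussian width (Propositions 3.3–3.5).
2. We prove that the depth entropy is, up to constants, the number of observations necessary and sufficient for (1.1) to succeed with every operator that has the probabilistic RIP (Theorem 3.8). The theorem allows noise, needs no angle condition, and covers all tail profiles up to the subgaussian one.
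3. We describe how this number depends on $p$, and separate it from the Gaussian width for finite alphabets and for manifolds (Section 4).

**Additional details.** Section 2 reviews the setting. Earlier guarantees fall into two groups.

The first group assumes concentration at a single deviation level, as [1] does. It uses nets [2, 3] or, more recently, the norming sets of Zhang and Kileel [4] and Chiclana [5]. These are the closest predecessors of our work, and they give sufficient conditions. By our converse, any condition that suffices under the probabilistic RIP is an upper bound on the depth entropy.

The second group assumes subgaussian behavior across deviation levels and obtains bounds through Gaussian width or chaining [6–10]. Our theorem contains the resulting width bound for recovery, up to constants, as one endpoint.

Matching lower bounds are known for Gaussian operators and convex cones [11]. For heavy-tailed rows, particular cones violate the width bound [12, 13]. Our converse applies to every set, and its operators concentrate at the Gaussian rate, up to constants, for every distortion in $(0,1)$.

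Section 3 develops the new theory, which borrows several ideas. The definition combines Tukey's halfspace depth [14] with Talagrand's convex hull description of Gaussian suprema [15]. Both main proofs adapt Maurey's averaging argument [16] in the greedy form of Jones [17]. Maurey's argument was used for restricted eigenvalues in [18]. The converse begins with the separation argument behind Pietsch's domination theorem [19]. Section 4 contains the applications, and the appendices contain the proofs.

**In short.** We identify what can be deduced from the probabilistic RIP. The converse concerns this class of operators, and the operator it builds may have dependent rows. A particular ensemble, such as a Gaussian one without noise, may need fewer observations. We do not optimize constants or address computation.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\mathbb S^{d-1}$ for the unit sphere. The Gaussian width is $w(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. The letters $c,C$ denote positive universal constants that may change between appearances.

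## 2. Existing Recovery Theory

**Definition 2.1 (Error set).** The error set of (1.1) is

$$E:=\Big\{\frac{x-x^\sharp}{\|x-x^\sharp\|}:\ \mathcal G_p(x)\le\gamma,\ x\ne x^\sharp\Big\}.$$

*Exact recovery* means that $x^\sharp$ is the only solution of (1.1) when $\zeta=0$. It holds precisely when $\ker L$ misses $E$.

**Definition 2.2 (Probabilistic RIP [1]).** Let $\delta\in(0,1)$ and $n:=\delta^2m/100$. A random operator $L:\mathbb R^d\to\mathbb R^m$ has the probabilistic $\delta$-RIP if, for each fixed subspace $U$ of dimension at most $n$,

$$\mathbb P\big((1-\delta)\|u\|\le\|Lu\|\le(1+\delta)\|u\|\ \text{ for all }u\in U\big)\ge1-e^{-n}.$$

We have fixed the unspecified constants of [1] at $1/100$. Lemma 3.6 below covers any other choice in the sufficient direction.

We next recall the quantities in (1.2). A slice $\mathcal S$ is the convex hull of the origin and at most $p$ atoms. Associate with it the set

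$$\mathcal S^\circ:=\operatorname{cone}(\mathcal S-x^\sharp/\gamma)\cap\mathbb S^{d-1}.$$

Then $\operatorname{ent}(\varepsilon)$ is the logarithm of the least size of an $\varepsilon$-net of these sets in the Hausdorff distance. The critical angle satisfies

$$\cos\theta=\inf_{\mathcal S\not\ni x^\sharp/\gamma}\ \max_{u\in\mathcal S^\circ}\ \min_{u'\in\mathcal S^\circ}\langle u,u'\rangle.$$

The requirement $\cos\theta>0$ excludes some basic problems.

**Example 2.3 (Burer–Monteiro factorization).** Take $\mathcal A=\{uu^\top:\|u\|=1\}$, $x^\sharp=e_1e_1^\top$ and $p\ge2$. For small $t>0$, the atoms given by $u_\pm=(\cos t)e_1\pm(\sin t)e_2$ form a slice that misses $x^\sharp$. The directions of $u_\pm u_\pm^\top-x^\sharp$ become opposite as $t\to0$. Thus $\cos\theta\le0$, and (1.2) does not apply for any $m$.

## 3. Depth Entropy and Main Results

The definitions, propositions and lemmas in this section apply to any nonempty set $E\subset\mathbb S^{d-1}$.

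### 3.1. Depth Entropy

We first place Definition 2.2 on a scale of assumptions.

**Definition 3.1 (Tail profile).** A profile is a nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(s)=s^2$ on $[0,1]$ and $\Psi(s)/s^2$ is nonincreasing. An operator has the $(\delta,\Psi)$-RIP if it has the probabilistic $\delta$-RIP and

$$\mathbb P(\|Lu\|>2s)\le e^{-n\Psi(s)}\qquad(u\in\mathbb S^{d-1},\ s\ge1).\tag{3.1}$$

Every profile is continuous and satisfies

$$\Psi(\lambda s)\le\lambda^2\Psi(s)\qquad(\lambda\ge1).\tag{3.2}$$

The smallest profile is $\Psi_0(s):=\min(s^2,1)$. When $n\ge1$, the $(\delta,\Psi_0)$-RIP is exactly the hypothesis of [1]. The largest profile is $\Psi_2(s):=s^2$, which describes subgaussian operators. Polynomial tails correspond to $\Psi(s)=1+\log s$ for $s\ge1$.

**Definition 3.2 (Depth entropy).** Call a halfspace $H_\phi:=\{v:\langle\phi,v\rangle\ge1\}$ *active* if it meets $E$. A Borel measure $\nu$ on $8B\setminus\{0\}$ is a *$D$-cover* of $E$ if

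$$\nu(H)\ge1\ \text{ for every active }H,\qquad\int e^{-D\Psi(8/\|v\|)}\,d\nu(v)\le1.$$

The depth entropy $\mathsf D_\Psi(E)$ is the infimum of the numbers $D\ge1$ for which a $D$-cover exists.

For $\Psi_0$, the second condition says that $\nu$ has total mass at most $e^D$. Larger profiles make short vectors cheaper. Thus $\mathsf D_\Psi(E)$ increases with $E$ and decreases with $\Psi$. A $1/2$-net of the sphere, scaled by $8$, shows that $\mathsf D_\Psi(E)\le d\log5$.

### 3.2. Why Depth Entropy?

The first result says that depth entropy measures the size of an enclosing polytope.

**Proposition 3.3 (Polytopes).** *Let $\mathsf V_\Psi(E)$ be the infimum of the numbers $D\ge1$ for which some finite $V\subset8B\setminus\{0\}$ satisfies*

$$E\subset\operatorname{conv}(V\cup\{0\}),\qquad\sum_{v\in V}e^{-D\Psi(8/\|v\|)}\le1.$$

*Then $\mathsf D_\Psi(E)\le\mathsf V_\Psi(E)\le\mathsf D_\Psi(E)+\log\big(Cd^2\mathsf D_\Psi(E)\big)$.*

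For $\Psi_0$, the condition on the sum reads $\log|V|\le D$. The next two results connect depth entropy with the two groups of earlier guarantees.

**Proposition 3.4 (Nets).** *Suppose that every point of $E$ is within distance $\varepsilon\ge0$ of one of $N$ subspaces of dimension at most $k$. Then*

$$\mathsf D_{\Psi_0}(E)\le C(1+k+\log N+d\varepsilon^2).$$

**Proposition 3.5 (Gaussian width).** *For every profile,*

$$c\big(1+w(E)^2\big)\le\mathsf D_\Psi(E)\le C\big(1+w(E)\sqrt d\big).$$

*Moreover, $\mathsf D_{\Psi_2}(E)\le C(1+w(E)^2)$.*

### 3.3. Statistical Guarantees

Small depth entropy turns bounds on individual vectors into a bound on all of $E$.

**Lemma 3.6 (From one vector to all).** *Let $a\in(0,1]$ and $n\ge Ca^{-4}\mathsf D_\Psi(E)$. Suppose that a random operator $L$ satisfies (3.1) with this $n$, and that $\mathbb P(\|Lu\|<a)\le e^{-n}$ for every unit vector $u$. Then $\inf_{x\in E}\|Lx\|\ge a/4$ with probability at least $1-3e^{-n/2}$.*

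Large depth entropy yields a random functional that always detects $E$, yet is almost invisible in each fixed direction.

**Lemma 3.7 (Hidden functional).** *Let $n$ be a positive integer with $6n<\mathsf D_\Psi(E)$. There is a random pair $(X,\phi)\in E\times\mathbb R^d$, taking finitely many values, such that $\langle\phi,X\rangle=1$ and*

$$\mathbb E\exp\big(n\Psi(|\langle\phi,u\rangle|)\big)<6\qquad(u\in\mathbb S^{d-1}).$$

Together they give our main result.

**Theorem 3.8 (Optimal recovery).** *Consider any alphabet, integer $p$ and model as in (1.1), with error set $E$. Let $\Psi$ be any profile. The constants below do not depend on these data.*

*(i) Suppose that $L$ has the $(\delta,\Psi)$-RIP and*

$$m\ge\frac{C}{\delta^2(1-\delta)^4}\,\mathsf D_\Psi(E).$$

*With probability at least $1-3e^{-\delta^2m/200}$, for every noise vector $\zeta$, every solution $\widehat x$ of (1.1) satisfies*

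$$\|\widehat x-x^\sharp\|\le\frac{8\|\zeta\|}{1-\delta}.$$

*In particular, recovery is exact when $\zeta=0$.*

*(ii) Suppose that $1\le m\le c\,\mathsf D_\Psi(E)$. There is a random operator with $m$ rows that has the $(\delta,\Psi)$-RIP for every $\delta\in(0,1)$, and for which exact recovery fails with probability one.*

For (i), we show that one nearly annihilated direction in $E$ forces $L$ to shrink a substantial set of sums drawn from a cover. For (ii), we use the hidden functional to make a rank-one change to a conditioned Gaussian matrix. Replacing $E$ by a union of error sets gives the corresponding theorem for uniform recovery of a family of models.

**Corollary 3.9 (Removing the angle and the operator norm).** *Under the probabilistic $\delta$-RIP, the conclusion of Theorem 3.8(i) holds whenever*

$$m\ge C_\delta\Big(p+\operatorname{ent}\big(c_\delta\sqrt{m/d}\big)\Big),$$

*where the constants depend only on $\delta$. Moreover, if $n\ge1$, then outside an event of probability $2e^{-n}$, condition (1.2) implies $\mathsf D_{\Psi_0}(E)\le C_\delta m$.*

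For fixed $\delta$, Theorem 3.8 therefore contains the guarantee of [1], up to a constant factor in $m$.

## 4. Stylized Applications of Depth Entropy

### 4.1. Finite Alphabets and the Role of $p$

For $p>d$, the bound (1.2) demands at least order $d$ observations, although (1.1) is then convex. The depth entropy instead grows at least linearly in $p$ until it reaches its convex value. Let $E_{\rm cvx}$ be the error set obtained by replacing the constraint of (1.1) with $x\in\gamma\operatorname{conv}(\mathcal A\cup\{0\})$.

**Corollary 4.1 (Interpolation).** *For a compact alphabet and every profile,*

$$c\min\{p,\mathsf D_\Psi(E_{\rm cvx})\}\le\mathsf D_\Psi(E)\le\mathsf D_\Psi(E_{\rm cvx}).$$

*If $p\le|\mathcal A|<\infty$, then also $\mathsf D_\Psi(E)\le Cp\log(e|\mathcal A|/p)$.*

Finite alphabets already separate depth entropy from Gaussian width. Our example places the error set in a narrow cap, a device also used in [13].

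**Proposition 4.2 (Failure of the width bound).** *For every sufficiently large $d$, there are a finite alphabet in $\mathbb R^d$ and a $1$-sparse model such that, for all $p$ and $\Psi$,*

$$w(E)\le2,\qquad\mathsf D_\Psi(E)\ge\frac{c\sqrt d}{\Psi(d^{1/4})}.$$

For this problem, subgaussian operators need a bounded number of observations, whereas the hypothesis of [1] requires order $\sqrt d$. By Proposition 3.5, no larger gap is possible at bounded width.

The two propositions also show that a dimension-free condition $m\gtrsim1+w(E)^2$ suffices for all problems under the $(\delta,\Psi)$-RIP **if and only if** $\inf_{s>0}\Psi(s)/s^2>0$.

### 4.2. Manifold Models

Gaussian operators embed a manifold with a number of rows that is independent of the ambient dimension [20]. The bounds in [3] and [1, Section 4.1] contain a logarithm of $d$ or of $\|L\|_{\rm op}$. Under the probabilistic RIP, such a factor is necessary.

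**Proposition 4.3 (Manifolds).** *Let $k\ge20$ and $d\ge Ck$. There are a compact smooth $k$-dimensional manifold $\mathcal A\subset\mathbb R^d$ and an atom $x^\sharp$ with the following properties. The reach of $\mathcal A$ is at least $1/3$, its volume is at most $2^{k/2}\operatorname{vol}(\mathbb S^k)$, and each nonzero $A-x^\sharp$, $A\in\mathcal A$, makes an angle of at least $\pi/4$ with $x^\sharp$. For $p=1$,*

$$w(E)^2\le Ck,\qquad ck\log(d/k)\le\mathsf D_{\Psi_0}(E)\le Ck\log(d/k).$$

## Appendix A. Technical Details of Section 3

We use Gaussian concentration and the following standard facts; see [21].

- The unit sphere of a $k$-dimensional space $U$ has a $1/2$-net of size at most $5^k$. The maximum of $\langle\phi,\cdot\rangle$ on this net is at least $\|P_U\phi\|/2$, where $P_U$ is the orthogonal projection.
- A bounded set $T$ has an $\varepsilon$-net of size at most $\exp(Cw(T)^2/\varepsilon^2)$. A $K$-Lipschitz map increases width by a factor of at most $K$.
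- Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. On a subspace of dimension $k\le m$, its singular values lie within $\sqrt{k/m}+\tau$ of $1$, except with probability $2e^{-m\tau^2/2}$. For unit $u$, $\mathbb P(\|Gu\|>1+\tau)\le e^{-m\tau^2/2}$. For $T\subset B$, $\mathbb E\sup_{x\in T}\|Gx\|\le1+w(T)/\sqrt m$.

Every cover is $\sigma$-finite, so Tonelli's theorem applies to it.

### A.1. Proof of Proposition 3.3

By strict separation, $E\subset\operatorname{conv}(V\cup\{0\})$ holds exactly when $V$ meets every active halfspace. Counting measure on $V$ therefore gives the first inequality.

Conversely, let $\nu$ be a $D$-cover. Its restriction $\nu'$ to $\{\|v\|>8/\sqrt d\}$ has mass $M\le e^{Dd}$. If an active $H_\phi$ misses all the points $\pm8e_i$, then $\|\phi\|<\sqrt d/8$, and hence $\nu'(H_\phi)\ge1$.

If such halfspaces exist, then $M\ge1$. The $\varepsilon$-net theorem [22] states that $\lceil CdM\log(2M)\rceil$ independent samples from a probability measure meet all halfspaces of measure at least $1/M$, with probability at least $3/4$. Apply it to $\nu'/M$. The expected sum of $e^{-D\Psi(8/\|v\|)}$ over the sample is at most $Cd^2D$.

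By Markov's inequality, and after adding the points $\pm8e_i$, we obtain a set $V$ that meets every active halfspace and has total weight at most $Cd^2D$. Since $\Psi(8/\|v\|)\ge1$, increasing $D$ by $\log(Cd^2D)$ reduces this weight to at most one. ∎

### A.2. Proof of Proposition 3.4

We may assume $\varepsilon\le1$, since $\mathsf D_{\Psi_0}(E)\le d\log5$. Let $x\in E\cap H_\phi$, and choose a listed subspace $U$ within distance $\varepsilon$ of $x$.

If $\langle\phi,P_Ux\rangle\ge1/2$, then $8u\in H_\phi$ for some $u$ in a fixed $1/2$-net of the sphere of $U$. Otherwise $\varepsilon\|\phi\|\ge1/2$. For $u$ uniform on $\mathbb S^{d-1}$, we then have

$$\mathbb P(8u\in H_\phi)\ge\mathbb P(u_1\ge\varepsilon/4)\ge ce^{-d\varepsilon^2}.$$

The last bound follows by writing $u=g/\|g\|$ and requiring $g_1\ge\varepsilon\sqrt d/2$ and $\sum_{i>1}g_i^2\le3d$.

Let $\nu$ be counting measure on the scaled nets, plus $c^{-1}e^{d\varepsilon^2}$ times the uniform distribution on $8\mathbb S^{d-1}$. Every active halfspace has mass at least one, and the total mass is at most $N5^k+c^{-1}e^{d\varepsilon^2}$. ∎

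### A.3. Proof of Proposition 3.5

Write $w=w(E)$. If $w=0$, then $E$ is a single point and the claims are immediate.

Suppose that $\nu$ is a $D$-cover and $w^2>512D$. Put $\phi=2g/w$. By concentration, $H_\phi$ is active with probability at least $1-e^{-w^2/8}>1/2$. Thus $\mathbb E\nu(H_\phi)>1/2$. However,

$$\mathbb P(v\in H_\phi)\le\tfrac12e^{-w^2/(8\|v\|^2)}\le\tfrac12e^{-D\Psi(8/\|v\|)},$$

so $\mathbb E\nu(H_\phi)\le1/2$. This contradiction proves the lower bound.

For the general upper bound, apply Proposition 3.4 to the lines through an $\varepsilon$-net of $E$, with $\varepsilon^2=w/\sqrt d$.

For $\Psi_2$, the majorizing measure theorem [15] provides sets $T_j\subset E$, $j\ge0$, with

$$|T_j|\le2^{2^j},\qquad\sup_{x\in E}\sum_j2^{j/2}\operatorname{dist}(x,T_j)\le C_1w.$$

Let $j_0\ge0$ be the least integer with $2^{j_0/2}\ge5C_1w$. Let $V$ consist of $2T_{j_0}$ and, for each $j>j_0$, the nonzero vectors of $T_j-T_{j-1}$ rescaled to length $2^{(j_0-j)/2}$.

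Telescoping along the nearest points $\pi_jx\in T_j$ gives

$$x=\tfrac12(2\pi_{j_0}x)+\sum_{j>j_0}\lambda_jv_j,$$

where $v_j\in V$, $\lambda_j\ge0$, and $\sum_j\lambda_j\le(1+\sqrt2)2^{-j_0/2}C_1w\le1/2$. Hence $V$ meets every active halfspace. For $D=2^{j_0}\le C(1+w^2)$, its total weight is at most

$$2^{D}e^{-16D}+\sum_{j>j_0}2^{2^{j+1}}e^{-64\cdot2^j}<1.$$

Counting measure on $V$ is therefore a $D$-cover. ∎

### A.4. Proof of Lemma 3.6

Fix a $D$-cover $\nu$ with $D=2\mathsf D_\Psi(E)$, and set

$$\varepsilon=a/8,\qquad\Lambda=(8/\varepsilon)^2,\qquad t=\lceil400/\varepsilon^2\rceil.$$

For a sufficiently large constant in the statement, $n\ge2t(\Lambda D+\log4)$.

**Step 1: few vectors are stretched.** Call $v$ *stretched* if $\|Lv\|>2\max(\|v\|,\varepsilon)$. For $v\ne0$, put $s=\max(1,\varepsilon/\|v\|)$. By (3.2), $\Psi(8/\|v\|)\le\Lambda\Psi(s)$. Therefore

$$\mathbb P(v\text{ is stretched})\le e^{-n\Psi(s)}\le e^{-n/2}e^{-D\Psi(8/\|v\|)}.$$

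Integrating and applying Markov's inequality gives

$$\nu(\text{stretched vectors})\le1/2,\tag{A.1}$$

except with probability $2e^{-n/2}$.

**Step 2: few sums are shrunk.** Let $\sigma$ be the restriction of $\nu$ to $\{\|v\|>\varepsilon\}$, plus a unit point mass at zero. Its total mass is at most $2e^{\Lambda D}$. Call $z$ *shrunk* if $\|Lz\|<a\|z\|$. The $t$-fold convolution of $\sigma$ satisfies

$$\mathbb E\,\sigma^{*t}(\text{shrunk vectors})\le(2e^{\Lambda D})^te^{-n}\le2^{-t}e^{-n/2}.$$

Thus, except with probability $e^{-n/2}$,

$$\sigma^{*t}(\text{shrunk vectors})<2^{-t}.\tag{A.2}$$

**Step 3: a bad direction creates many shrunk sums.** Fix $L$ satisfying (A.1) and (A.2), and suppose that $\|Lx\|<a/4$ for some $x\in E$. Introduce the inner product and norm

$$[h,h']=\langle h,h'\rangle+\langle Lh,Lh'\rangle,\qquad|h|^2=[h,h],$$

and the compact convex sets

$$K=\{b:\|b\|\le\varepsilon,\ \|Lb\|\le2\varepsilon\},\qquad Z_i=ix-iK+\{h:|h|^2\le400i\}.$$

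We claim that

$$\sigma\{v:z+v\in Z_{i+1}\}\ge1/2\qquad(z\in Z_i).\tag{A.3}$$

Write $z=ix-b+h$ with $b\in iK$ and $|h|^2\le400i$, and let $H=\{v:[h,v-x]\le0\}$. Every unstretched $v\in H\cap8B$ satisfies

$$|h+v-x|^2\le|h|^2+|v-x|^2\le400i+9^2+17^2\le400(i+1).\tag{A.4}$$

There are two cases.

- Suppose that $H$ contains some $v\in K$. Then $z=(i+1)x-(b+v)+(h+v-x)$ belongs to $Z_{i+1}$. The point mass at zero proves (A.3).
- Suppose that $H$ misses $K$. Then $H$ contains $x$ but not zero, so it is an active halfspace. By (A.1), its unstretched points have $\nu$-mass at least $1/2$. They all have norm greater than $\varepsilon$, because they lie outside $K$. By (A.4), each satisfies $z+v\in Z_{i+1}$. This again proves (A.3).

Since $Z_0=\{0\}$, iterating (A.3) gives $\sigma^{*t}(Z_t)\ge2^{-t}$. As $20/\sqrt t\le\varepsilon$, every $z\in Z_t$ satisfies

$$\|z/t\|\ge1-2\varepsilon\ge\frac34,\qquad\|Lz/t\|<\frac a4+3\varepsilon=\frac{5a}8.$$

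Thus every point of $Z_t$ is shrunk, contradicting (A.2). ∎

### A.5. Proof of Lemma 3.7

Assume that no such pair exists. We construct a $6n$-cover.

**Step 1: separation.** For each $\phi$ that takes the value $1$ somewhere on $E$, define the continuous function

$$f_\phi(u)=\exp\big(n\Psi(|\langle\phi,u\rangle|)\big),\qquad u\in\mathbb S^{d-1}.$$

By assumption, the convex hull of these functions misses the open convex set $\{f:\max f<6\}$ in $C(\mathbb S^{d-1})$. The latter set is preserved by subtracting nonnegative functions, so a separating functional is positive. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ with $\int f_\phi\,d\mu\ge6$ for all these $\phi$. Since each $f_\phi$ is even, we may take $\mu$ symmetric.

For each positive integer $j$ in the range of $n\Psi$, let $s_j$ be the least solution of $n\Psi(s)=j$. Only such indices are used below. We have $s_j=\sqrt{j/n}$ for $j\le n$, and $s_j>1$ for $j>n$.

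We claim that, for every $x\in E$ and $\psi\in\mathbb R^d$, some index $j$ satisfies

$$\mu\{u:\langle\psi,u-s_jx\rangle\ge0\}\ge e^{-2j}.\tag{A.5}$$

If $\langle\psi,x\rangle\le0$, symmetry allows $j=1$. Otherwise normalize so that $\langle\psi,x\rangle=1$. If (A.5) failed for every $j$, we would obtain the contradiction

$$\int f_\psi\,d\mu\le e+\sum_je^{j+1}\mu\{|\langle\psi,u\rangle|\ge s_j\}\le e+\frac{2e}{e-1}<6.$$

**Step 2: the cover.** Let $u_1,u_2,\dots$ be independent with law $\mu$. Define

$$\sigma=\sum e^{2(j_1+\dots+j_\ell)}\operatorname{Law}(s_{j_1}u_1+\dots+s_{j_\ell}u_\ell),$$

where the sum runs over nonempty sequences in $\{1,\dots,n\}$ with total less than $2n$. There are at most $2^{2n-1}$ such sequences, so $\sigma$ has mass at most $e^{6n}/2$.

Let $\nu_0$ be the image of $\sigma$ under $z\mapsto8z/\|z\|$, discarding $z=0$. Also let

$$\nu_1=\sum_{j>n}e^{2j}\operatorname{Law}(8u_1/s_j).$$

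Then

$$\int e^{-6n\Psi(8/\|v\|)}\,d(\nu_0+\nu_1)\le\frac12+\sum_{j>n}e^{-4j}<1.$$

It remains to show that every active halfspace has mass at least one. By shrinking the halfspace, it suffices to consider $H_\phi$ with $\langle\phi,x\rangle=1$ for some $x\in E$. We may assume that $\nu_1(H_\phi)<1$, so that

$$\mu\{u:8\langle\phi,u\rangle\ge s_j\}<e^{-2j}\qquad(j>n).\tag{A.6}$$

Set $W=\{z:8\langle\phi,z\rangle>\|z\|\}$. Since $\nu_0(H_\phi)\ge\sigma(W)$, it is enough to prove that $\sigma(W)\ge1$.

**Step 3: steering a sum into $W$.** Define $F(h)=\|h\|^2-8\langle\phi,h\rangle$. If $T\ge1$ and $h=z-Tx$ satisfies $F(h)\le4T$, then

$$8\langle\phi,z\rangle-\|z\|\ge3T+\|h\|^2-\|h\|>2.\tag{A.7}$$

For an integer $0\le J<2n$, call the pair $(z,J)$ *controlled* if $F(z-Tx)\le4T$ with $T=J/n$.

Consider a controlled pair with $z\notin W$. By (A.7), $J<n$. Put $h=z-Tx$ and $\psi=8\phi-2h$, and choose $j$ from (A.5). We will use the identity

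$$F(h+\Delta)=F(h)-\langle\psi,\Delta\rangle+\|\Delta\|^2.\tag{A.8}$$

Suppose that $j>n$. By (A.5) and (A.6), some vector $b=u/s_j$ satisfies

$$\langle\psi,b-x\rangle\ge0,\qquad8\langle\phi,b\rangle<1,\qquad\|b\|\le1.$$

Taking $\Delta=b-x$ in (A.8) gives $F(z+b-(T+1)x)\le4(T+1)$. Apply (A.7) to $z+b$ and $T+1$. It yields

$$8\langle\phi,z\rangle>\|z+b\|+1\ge\|z\|,$$

contrary to $z\notin W$.

Thus $j\le n$ and $J+j<2n$. For each $u$ in the set in (A.5), the increment $\Delta=s_j(u-s_jx)$ satisfies $\langle\psi,\Delta\rangle\ge0$ and $\|\Delta\|^2\le4j/n$. By (A.8),

$$\mu\{u:(z+s_ju,J+j)\text{ is controlled}\}\ge e^{-2j}.\tag{A.9}$$

**Step 4: counting the sums.** Define, by downward recursion on $J$,

$$Q(z,J)=\mathbf 1_W(z)+\sum_{j\le n,\ J+j<2n}e^{2j}\int Q(z+s_ju,J+j)\,d\mu(u).$$

Downward induction using (A.9) shows that $Q\ge1$ at every controlled pair. The pair $(0,0)$ is controlled, and $0\notin W$. Expanding the recursion therefore gives $\sigma(W)=Q(0,0)\ge1$.

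We have built a $6n$-cover, contradicting $\mathsf D_\Psi(E)>6n$. ∎

### A.6. Proof of Theorem 3.8

For (i), apply Lemma 3.6 with $a=1-\delta$ and $n=\delta^2m/100$. The assumption on $m$ ensures $n\ge1$, so Definition 2.2 applies to lines. Since $x^\sharp$ is feasible, every solution satisfies $\|L\widehat x-y\|\le\|\zeta\|$. Hence

$$\frac a4\|\widehat x-x^\sharp\|\le\|L(\widehat x-x^\sharp)\|\le2\|\zeta\|.$$

For (ii), suppose that $12000m<\mathsf D_\Psi(E)$. Lemma 3.7, with $2000m$ in place of $n$, gives a pair $(X,\phi)$ such that

$$\mathbb P(|\langle\phi,u\rangle|\ge s)\le6e^{-2000m\Psi(s)}\qquad(u\in\mathbb S^{d-1},\ s\ge0).\tag{A.10}$$

Given this pair, draw an $m\times d$ matrix $G$ with independent $N(0,1/m)$ entries, conditioned on $\|GX\|\le2$. The conditioning event has probability at least $3/4$. Thus the law of $G$ is at most $4/3$ times the Gaussian law. Define

$$L=G-(GX)\phi^\top.$$

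Then $LX=0$, so exact recovery always fails. Also,

$$\big|\|Lu\|-\|Gu\|\big|\le2|\langle\phi,u\rangle|.\tag{A.11}$$

Fix $\delta\in(0,1)$ and a subspace $U$ with $1\le\dim U\le n=\delta^2m/100$. Taking $\tau=0.4\delta$, the singular values of $G$ on $U$ lie within $\delta/2$ of $1$, except with probability $\frac83e^{-8n}$. Applying (A.10) with $s=\delta/8$ on a $1/2$-net gives $\|P_U\phi\|\le\delta/4$, except with probability $6\cdot5^ne^{-3125n}$. These probabilities sum to at most $e^{-n}$. By (A.11), $L$ has the probabilistic $\delta$-RIP.

Finally, let $u$ be a unit vector, $s\ge1$ and $b=m\Psi(s)\ge1$. By (3.2), $\Psi(s/20)\ge\Psi(s)/400$. Therefore

$$\begin{aligned}
\mathbb P(\|Lu\|>2s)&\le\mathbb P(\|Gu\|>1.9s)+\mathbb P(|\langle\phi,u\rangle|>s/20)\\
&\le\tfrac43e^{-0.405b}+6e^{-5b}\le e^{-b/100}\le e^{-n\Psi(s)}.
\end{aligned}$$

This proves (3.1). Note that the construction works for any nonempty subset of the sphere. ∎

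### A.7. Proof of Corollary 3.9

Every point of $E$ lies in the closure of $\bigcup_{\mathcal S}\mathcal S^\circ$, and each $\mathcal S^\circ$ spans at most $p+1$ dimensions. Proposition 3.4 gives

$$\mathsf D_{\Psi_0}(E)\le C\big(p+\operatorname{ent}(\varepsilon)+d\varepsilon^2\big).\tag{A.12}$$

Choosing $\varepsilon=c_\delta\sqrt{m/d}$, with $c_\delta$ small enough, proves the first assertion.

For $u$ uniform on the sphere, $\mathbb E_u\|Lu\|^2\le m\|L\|_{\rm op}^2/d$. Hence, if $\|L\|_{\rm op}^2<(1-\delta)^2d/(2m)$, at least half of the sphere satisfies $\|Lu\|<1-\delta$. By Fubini's theorem, this has probability at most $2e^{-n}$. Outside this event, the resolution $\varepsilon$ in (1.2) satisfies $d\varepsilon^2\le m/(1-\delta)^2$. The second assertion follows from (A.12). ∎

## Appendix B. Technical Details of Section 4

### B.1. Proof of Corollary 4.1

By compactness, the infimum defining $\mathcal G_p$ is attained whenever it is finite. Thus $E\subset E_{\rm cvx}$. For a finite alphabet, $E$ lies in $\binom{|\mathcal A|}{p}$ subspaces of dimension at most $p+1$. Monotonicity and Proposition 3.4 give the two upper bounds.

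For the lower bound, let $m=\lfloor\min\{p-1,c\mathsf D_\Psi(E_{\rm cvx})\}\rfloor$, with $c$ from Theorem 3.8(ii). If $m=0$, the claim follows from $\mathsf D_\Psi(E)\ge1$. Otherwise, Section A.6 gives an operator with the $(1/2,\Psi)$-RIP whose kernel always meets $E_{\rm cvx}$.

For each realization, choose $x\ne x^\sharp$ in $\gamma\operatorname{conv}(\mathcal A\cup\{0\})$ with $Lx=Lx^\sharp$, and finitely many atoms $A_i$ representing it. Consider the polytope

$$\Big\{b\ge0:\ \sum_ib_i\le\gamma,\ \sum_ib_iLA_i=Lx^\sharp\Big\}.$$

Some vertex represents a point other than $x^\sharp$, and every vertex has at most $m+1\le p$ nonzero entries. Thus $\ker L$ always meets $E$ as well. Theorem 3.8(i) forces $m\le C\mathsf D_\Psi(E)$. ∎

### B.2. Proof of Proposition 4.2

Put $a=d^{-1/4}$ and $N=\lfloor\exp((d-1)a^2/2048)\rfloor$. Draw independent uniform unit vectors $\psi_1,\dots,\psi_N$ in $e_1^\perp$. For fixed $v\in8B$, the spherical cap bound gives

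$$\mathbb P(\langle\psi_i,v\rangle\ge a/4)\le e^{-(d-1)(a/32)^2/2}\le1/N.$$

The probability that this occurs for at least $d^2$ indices is at most $1/(d^2)!$. Take a union bound over an $a/4$-net of $8B$, of size at most $(65/a)^d$. For large $d$, we can therefore fix the vectors so that each point of $8B$ lies in at most $d^2$ of the halfspaces

$$H_i=\{v:\langle\psi_i,v\rangle\ge a/2\}.$$

Let $\mathcal A=\{0,-e_1,a\psi_1,\dots,a\psi_N\}$ and $x^\sharp=-e_1$. Then $\gamma=1$ for every $p$. Each point of $E$ is the normalization of $e_1+ah$ for some $h\in\operatorname{conv}\{0,\psi_1,\dots,\psi_N\}$. Hence

$$w(E)\le1+a\sqrt{2\log(N+1)}\le2.$$

Each $H_i$ is active, because it contains the normalization of $e_1+a\psi_i$. Every $D$-cover consequently satisfies

$$N\le\sum_i\nu(H_i)\le d^2\,\nu\{\|v\|\ge a/2\}\le d^2e^{D\Psi(16/a)}.$$

Taking logarithms and using (3.2) completes the proof. ∎

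### B.3. Proof of Proposition 4.3

**Construction.** Put $q=\lfloor(d/k)^{1/11}\rfloor$ and $d'=d-k-1\ge q^{11}k/2$. By choosing the constant in $d\ge Ck$, we may assume that $q$ exceeds any fixed constant.

Take a maximal family $t_1,\dots,t_N\in\mathbb S^k$ with $\|t_i\pm t_j\|\ge\sqrt2q^{-1/4}$ for $i\ne j$. Volume comparison gives

$$(cq^{1/4})^k\le N\le(Cq^{1/4})^{k+1}.$$

Moreover, $|\langle t_i^{\otimes q},t_j^{\otimes q}\rangle|\le e^{-\sqrt q}\le q^{-5}/2$ for $i\ne j$.

Let $\Gamma:(\mathbb R^{k+1})^{\otimes q}\to\mathbb R^{d'}$ have independent $N(0,1/d')$ entries. The set of tensors $s_1\otimes\dots\otimes s_q$ with all $\|s_i\|\le1$ is a $\sqrt q$-Lipschitz image of a product of balls. Its width is at most $q^{3/2}\sqrt{k+1}\le\sqrt{d'}$. With probability at least $1/2$, $\Gamma$ therefore maps it into the ball of radius $4$.

By concentration and polarization, $\Gamma$ also preserves all inner products of the $t_i^{\otimes q}$ to within $q^{-5}/2$, except with probability $CN^2e^{-cd'q^{-10}}<1/2$. Fix $\Gamma$ with both properties. The vectors $\psi_i=\Gamma t_i^{\otimes q}$ satisfy

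$$|\langle\psi_i,\psi_j\rangle-\mathbf 1_{i=j}|\le q^{-5}.\tag{B.1}$$

Define

$$f(t)=\frac{\Gamma t^{\otimes q}}{4q^2},\qquad A(t)=(t,f(t)),\qquad\mathcal A=A(\mathbb S^k),\qquad x^\sharp=A(t_1).$$

We have $f(0)=0$, and the first two derivatives of $f$ have norm at most one on the unit ball.

**Geometry.** The map $A$ is a $\sqrt2$-Lipschitz embedding, which gives the volume bound. For $t,t'\in\mathbb S^k$, the component of $t'-t$ normal to the sphere at $t$ has length $\|t'-t\|^2/2$. Taylor's theorem gives

$$\operatorname{dist}\big(A(t')-A(t),T_{A(t)}\mathcal A\big)\le\tfrac{1+\sqrt2}2\|t'-t\|^2\le\tfrac32\|A(t')-A(t)\|^2.$$

By Federer's criterion [23, Theorem 4.18], this inequality is equivalent to reach at least $1/3$. Finally, $\langle t-t_1,t_1\rangle\le0$ and $\|f(t_1)\|\le\|x^\sharp\|/\sqrt2$. Together these give the angle bound.

**Width.** For $p=1$, the feasible points are $bA(t)$ with $0\le b\le1$ and $t\in\mathbb S^k$. Put $\rho=\|bt-t_1\|$. Then

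$$1-b\le\rho,\qquad\|t-t_1\|\le2\rho,\qquad\|bA(t)-x^\sharp\|\ge\rho.$$

Let $K=\operatorname{conv}\{f'(s)\xi:\|s\|,\|\xi\|\le1\}$. This symmetric set is the convex hull of a $\sqrt2$-Lipschitz image of a product of two balls, so $w(K)\le C\sqrt k$. Integration along segments gives

$$bf(t)-f(t_1)=(b-1)f(t)+f(t)-f(t_1)\in3\rho K.$$

Thus $E$ lies in the product of the unit ball of $\mathbb R^{k+1}$ and $3K$. Hence $w(E)\le C\sqrt k$.

**Upper bound on depth entropy.** Set $\varepsilon=\sqrt{k/d}$. If $\rho\le\varepsilon/2$, Taylor's theorem places the normalized error within $2\rho\le\varepsilon$ of the span of $x^\sharp$ and the range of $A'(t_1)$. If $\rho>\varepsilon/2$, it lies within $\varepsilon$ of $\operatorname{span}\{x^\sharp,A(t')\}$ for some $t'$ in a fixed $\varepsilon^2/3$-net of $\mathbb S^k$. Proposition 3.4 gives $\mathsf D_{\Psi_0}(E)\le Ck\log(d/k)$.

**Lower bound on depth entropy.** Put $\beta=1/(24q^2)$. By (B.1) and $\|A(t_i)-x^\sharp\|\le3$, the halfspaces

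$$H_i=\{v:\langle(0,\psi_i),v\rangle\ge\beta\},\qquad2\le i\le N,$$

are active. If $v\in8B$ belongs to $\ell$ of them, summing their inequalities and using (B.1) gives

$$\ell^2\beta^2\le64(\ell+\ell^2q^{-5}).$$

For large $q$, this forces $\ell\le Cq^4$. Every cover therefore has total mass at least $(N-1)/(Cq^4)$. Since $k\ge20$,

$$\mathsf D_{\Psi_0}(E)\ge\Big(\frac k4-4\Big)\log q-Ck\ge ck\log(d/k).\qquad∎$$
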